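# Smoothness Requirements for Extremum Seeking on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremum seeking with geodesic dithers converges locally to any prescribed neighborhood of the unique local minimizer of a smooth cost. We ask how much smoothness this needs in dimension $n\ge2$, when convergence is required for all small amplitudes and critical points need not be isolated. For sinusoidal dithers, $C^{n-1,1}$ is sufficient and no class $C^s$ with $s<n$ is. Rotation invariant dithers with a smooth density remove the requirement in constant curvature, where continuity suffices. We show that Ricci curvature brings it back. If $n\ge3$ and the Ricci tensor at the minimizer is not a multiple of the metric, then for each $0<s<n-2$ every bounded rotation invariant dither fails on some $C^s$ cost, along a sequence of amplitudes tending to zero. The exponent $n-2$ is sharp for $n=3,4$ and smooth densities. In the counterexamples, the algorithm starts at the only local minimizer, climbs, and never returns. The results are specialized to $SO(3)$ and $SE(3)$.

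## 1. Introduction

Many optimization problems in robotics and signal processing are posed on manifolds, and in some of them only measurements of the cost are available. Extremum seeking treats such problems by adding a small dither to the current estimate and correlating the measurement with the dither [11].

Taringoo, Dower, Nešić and Tan [20] extended this method to Riemannian manifolds by dithering along geodesics. They assume that the cost is smooth and has a unique local minimizer. They conclude that, for small amplitudes and large frequencies, nearby trajectories ultimately remain in any prescribed neighborhood of it. Later work obtains global results through hybrid [16] or stochastic [1] dynamics.

The averaging step in [20] uses only a few derivatives, so one might expect a fixed degree of smoothness to be enough in every dimension. The stability step, however, uses that the differential does not vanish near the minimizer [20, Appendix B]. This does not follow from uniqueness of the local minimizer. For smooth costs, Sard's theorem supplies the missing step, but it needs about $n$ derivatives in dimension $n$. We show that the algorithm itself has this dependence on dimension.

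The closest earlier results concern perturbed gradient systems. Whitney [22] constructed a function that is not constant on an arc of critical points, see also [15]. Hurley [10] showed that a gradient flow can have chain recurrent points that are not critical. Tadić and Doucet [19] bounded the error of biased gradient search for costs with more than $n$ derivatives, using Yomdin's theorem [24]. Pathological subgradient sequences for Lipschitz costs appear in [3, 17]. These works do not decide our question, because the error of extremum seeking cannot be chosen freely: it is a fixed linear function of the cost.

In Euclidean space the error can be made harmless. Spherical dithers give the exact gradient of a smoothed cost [7, 18], and Williams [23] obtains the same for Lipschitz costs by matching the demodulation to the dither. On manifolds, curvature is known to enter error bounds for such estimators [12]. Our main geometric result is that curvature can destroy convergence. The results are as follows, where *isotropic* means rotation invariant, and the frame is orthonormal in the last three rows.

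| Dither | Geometry near the minimizer | Sufficient | Not sufficient |
|---|---|---|---|
| symmetric, not isotropic (Assumption 2) | arbitrary, $n\ge2$ | $C^{n-1,1}$ | $C^s$, $s<n$ |
| isotropic, smooth density | constant curvature | $C^0$ | |
| isotropic | Ricci tensor not scalar, $n\ge3$ | $C^{n-1,1}$ | $C^s$, $s<n-2$ |
| isotropic, smooth density | Ricci tensor not scalar, $n=3,4$ | $C^s$, $s>n-2$ | $C^s$, $s<n-2$ |

Section 2 collects the tools. Section 3 treats general and sinusoidal dithers, Section 4 isotropic dithers, and Section 5 Lie groups. Section 6 gives examples. The longer proofs are in the appendices.

## 2. Preliminaries

Throughout, $(M,g)$ is a smooth Riemannian manifold of dimension $n\ge2$.

| Symbol | Description |
|---|---|
| $\exp_x$ | Riemannian exponential map |
| $\vartheta(x,v)$ | Jacobian determinant of $\exp_x$ at $v$ |
| $\mathrm{Ric}$ | Ricci tensor |
| $C^s$ | the Hölder class $C^{k,\alpha}$, where $s=k+\alpha$ and $0\le\alpha<1$ |
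| $C^{k,1}$ | functions with locally Lipschitz derivatives of order $k$ |
| $A\asymp B$ | $A/B$ lies between two positive constants |

### 2.1. Critical values

**Theorem 2.1** ([2]). *The critical values of a real $C^{n-1,1}$ function on an open subset of $\mathbb R^n$ form a null set.*

**Theorem 2.2** ([24]). *Let $B\subset\mathbb R^n$ be a closed ball, $l>n$ an integer, $\|\phi\|_{C^l(B)}\le R$ and $0<\eta\le R$. Then $\phi(\{|\nabla\phi|\le\eta\})$ has measure at most $C\eta(R/\eta)^{(n-1)/(l-1)}$, where $C$ depends only on $B$ and $l$.*

### 2.2. Means over geodesic balls

We use the standard expansion [8]
$$\vartheta(x,v)=1-\tfrac16\mathrm{Ric}(v,v)+O(|v|^3).\tag{2.1}$$
Let $\mu$ be a rotation invariant finite measure on $\mathbb R^n$ with compact support. Let $\pi$ be the mixture of the uniform distributions on the balls $B(0,|u|)$ with weight $|u|^2d\mu(u)/n$. Identify $T_xM$ isometrically with $\mathbb R^n$, and for small $a>0$ put
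$$\mathcal A_aJ(x)=\int J(\exp_xau)\,\vartheta(x,au)\,d\pi(u).$$
The next lemma is the Riemannian form of the identity in [7], compare [21].

**Lemma 2.3.** *If $J$ is smooth, or if $J$ is continuous and $\mu$ has a smooth density, then*
$$a\operatorname{grad}\mathcal A_aJ(x)=\int u\,J(\exp_xau)\,\vartheta(x,au)\,d\mu(u).\tag{2.2}$$

*Proof.* If $\mu$ has a smooth density $m(|u|)$, then $\pi$ has a smooth density $k(|u|)$ with $k'(r)=-rm(r)$, and
$$\mathcal A_aJ(x)=a^{-n}\int k(\operatorname{dist}(x,p)/a)\,J(p)\,d\mathrm{vol}(p).$$
Differentiate, using $\operatorname{grad}_x\operatorname{dist}(x,p)=-u/|u|$ at $p=\exp_xau$. General $\mu$ follow by weak approximation. ∎

## 3. Extremum seeking and smoothness of the cost

Let $X=(X_1,\dots,X_n)$ be a smooth frame near $x^*\in M$, and write $Xu=\sum_iu_iX_i$. The extremum seeking system is
$$\dot x=f(x,\omega t),\qquad f(x,\tau)=-J\big(\exp_x aX(x)u(\tau)\big)\,aX(x)u(\tau).\tag{3.1}$$
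If solutions are not unique, our statements apply to all of them.

**Assumption 1.** The cost $J:M\to\mathbb R_{\ge0}$ is continuous, $J(x^*)=0$, and $J$ has no other local minimizer, strict or not.

**Assumption 2.** The waveform $u$ is bounded and piecewise continuous. It has a distribution $\mu$: for continuous $h$, the mean of $h(u(\tau))$ over an interval of length $T$ tends to $\int h\,d\mu$ as $T\to\infty$, uniformly in the interval. The measure $\mu$ is invariant under $u\mapsto-u$, and $\int uu^Td\mu=I$. If $n=2$, it is not supported on two lines.

Any invertible covariance can be normalized to $I$ by changing the frame. We put $b=\max\{|u|:u\in\operatorname{supp}\mu\}$, and call the dither *isotropic* if $\mu$ is rotation invariant.

The dither of [20], with amplitudes $a_i=ab_i$, is the case
$$u_i=\sqrt2\sin\bar\omega_i\tau,\qquad X_i=\frac{b_i}{\sqrt2}\frac{\partial}{\partial x_i},$$
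with distinct positive rational $\bar\omega_i$. It satisfies Assumption 2. It is not isotropic, since its support is a closed analytic curve through the origin.

The averaged vector field of (3.1) is
$$\hat f(x)=-aX(x)\int u\,J(\exp_xaX(x)u)\,d\mu(u).\tag{3.2}$$
Adding a constant to $J$ does not change $\hat f$.

**Definition 3.1.** The system has the *convergence property* for $J$ if, for every neighborhood $U$ of $x^*$, all sufficiently small $a$ and all $\omega\ge\omega_0(a)$, the solutions starting in some neighborhood of $x^*$ ultimately remain in $U$.

This is the conclusion of the main theorem of [20], read for all small amplitudes with fixed ratios. The following lemma passes from $\hat f$ to (3.1).

**Lemma 3.2.** *Fix $a$, and let Assumptions 1 and 2 hold.*

*(i) Let $B$ be a small closed coordinate ball around $x^*$ and $h=\min_{\partial B}J$. Suppose $\phi\in C^1$ satisfies $|\phi-J|<h/6$ on $B$, and $d\phi(\hat f)<0$ on $B\cap\{\phi=c\}$ for some $c\in(h/3,2h/3)$. Then, for large $\omega$, no solution starting in $B\cap\{J<h/6\}$ leaves $B$.*

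*(ii) Let $(z,y)\in\mathbb R\times\mathbb R^{n-1}$ be coordinates around a tube $T=\{z_0\le z\le z_2,\ |y|\le r\}$, with $x^*=(0,0)$ and $z_0<0<z_1<z_2$. Suppose that on $T$*
$$\langle y,dy(\hat f)\rangle<0\ \text{ if }|y|=r,\qquad dz(\hat f)>0\ \text{ if }z\le z_1,\qquad dz(\hat f)<0\ \text{ if }z=z_2.\tag{3.3}$$
*Then, for large $\omega$, solutions starting at $x^*$ stay in $T$ and ultimately remain in $T\cap\{z\ge z_1\}$.*

*Proof.* See Appendix A. ∎

The sufficient condition is a direct application of Theorem 2.1.

**Theorem 3.3.** *Under Assumptions 1 and 2, the convergence property holds if $J\in C^{n-1,1}$.*

*Proof.* Take $B\subset U$, $\phi=J$, and a regular value $c\in(h/3,2h/3)$. Expanding (3.2) gives $dJ(\hat f)=-a^2\big(\sum_i(X_iJ)^2+o(1)\big)$, uniformly on $B$ as $a\to0$. This is negative on $B\cap\{J=c\}$ for small $a$, so Lemma 3.2(i) applies. ∎

For the lower bounds, fix a smooth cost $J_0$ that satisfies Assumption 1 and has a positive definite Hessian at $x^*$. Such a cost exists on every coordinate ball and on every compact connected manifold [14]. All our counterexamples can be taken equal to $J_0$ outside any prescribed neighborhood of $x^*$.

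**Theorem 3.4.** *Let the dither satisfy Assumption 2 and not be isotropic, and let $0<s<n$. There are finitely many costs $J_i\in C^s$ satisfying Assumption 1, points $x_i^\dagger\ne x^*$, and a constant $C$ with the following property. For every sufficiently small $a$ there is an $i$ such that, for the cost $J_i$ and all large $\omega$, solutions starting at $x^*$ ultimately remain within distance $Ca$ of $x_i^\dagger$. In particular, the convergence property fails for some $J_i$.*

*Proof.* See Appendices B and C. ∎

**Remark 1.** The floor of each cost is a fractal arc along which the cost increases and the differential vanishes. A dither of amplitude $a$ sees a smooth, very long, almost level valley. A slight asymmetry of the walls pushes the state up this valley. The gradient flow of the same cost is stable at $x^*$.

**Remark 2.** The costs depend on the waveform and the frame. No small amplitude works for the whole finite family, but we do not construct one cost that defeats every small amplitude. Nonisolated critical points are unavoidable: without them, the proof of Theorem 3.3 works for $C^1$ costs.

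## 4. Isotropic dithers and Ricci curvature

In this section the frame is orthonormal. For an isotropic dither, the integrals in (2.2) and (3.2) differ only by the factor $\vartheta=1+O(a^2)$. The next theorem shows that this factor is enough to make the algorithm climb.

**Theorem 4.1.** *Let $n\ge3$, and suppose $\mathrm{Ric}$ is not a multiple of $g$ at $x^*$. Let the dither be isotropic and satisfy Assumption 2, and let $0<s<n-2$. There are a cost $J\in C^s$ satisfying Assumption 1, a point $x^\dagger\neq x^*$, and positive sequences $a_k,\epsilon_k\to0$ with the following property. For $a=a_k$ and all large $\omega$, solutions starting at $x^*$ ultimately remain within distance $\epsilon_k$ of $x^\dagger$.*

*Proof.* See Appendices B and D. ∎

A hypothesis on the curvature is necessary, and the exponent cannot be increased in dimensions three and four.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and let $\mu$ be isotropic with a smooth density. The convergence property holds in each of the following cases.*

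*(i) For $x$ near $x^*$ and small $v$, $\vartheta(x,v)$ depends only on $|v|$. This includes constant curvature.*

*(ii) $n\in\{3,4\}$ and $J\in C^s$ for some $s>n-2$.*

*Proof.* See Appendix E. ∎

Theorems 3.4 and 4.1 together show that changing the waveform cannot remove the dependence on dimension.

**Corollary 4.3.** *Let $n\ge3$, let the frame be orthonormal, and suppose $\mathrm{Ric}$ is not a multiple of $g$ at $x^*$. For every waveform satisfying Assumption 2 and every $0<s<n-2$, the convergence property fails for some $C^s$ cost satisfying Assumption 1.*

## 5. Extremum seeking on Lie groups

On a Lie group, [20] uses a left invariant frame and probes at $x\star\exp(aX(e)u)$, where $e$ is the identity and $\exp$ is the group exponential. These curves need not be geodesics.

**Theorem 5.1.** *Theorems 3.3 and 3.4 hold for this system on every Lie group of dimension $n\ge2$.*

*Proof.* Their proofs use only that the probing point is smooth in $(x,au)$ and equals $x+aX(x)u+O(a^2)$ in coordinates. ∎

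## 6. Examples on $SO(3)$ and $SE(3)$

On $SO(3)$, take $J_0(x)=3-\operatorname{tr}x$ and the relative frequencies $(2,\,4.1,\,6.2)$ of [20]. Costs of class $C^{2,1}$ have the convergence property. For each $\alpha<1$, some $C^{2,\alpha}$ modification of $J_0$ near the identity does not.

Now use an isotropic geodesic dither with a smooth density. The bi-invariant metric has constant curvature, so continuity of the cost suffices. A left invariant metric that is not bi-invariant has unequal Ricci eigenvalues [13]. For such a metric, every $C^s$ with $s>1$ is sufficient and no $C^s$ with $s<1$ is.

On $SE(3)$, take $J_0(R,p)=3-\operatorname{tr}R+|p|^2/2$. For sinusoidal dithers, $C^{5,1}$ is sufficient and no $C^s$ with $s<6$ is. The left invariant product metric of $SO(3)\times\mathbb R^3$ has three positive and three zero Ricci eigenvalues. Hence Corollary 4.3 applies to its geodesic dithers for every $0<s<4$.

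## 7. Conclusion

When only uniqueness of the local minimizer is assumed, the smoothness hypothesis of [20] can be lowered to $C^{n-1,1}$ and to no $C^s$ with $s<n$. Isotropic dithers with a smooth density avoid this limit in constant curvature. Where the Ricci tensor is not scalar, they save at most two derivatives, and exactly two for $n=3,4$. We have not settled the endpoint $s=n-2$, the exact isotropic threshold for $n\ge5$, or general Einstein metrics.

## Appendix A. Proof of Lemma 3.2

Let $\phi\in C^1$ satisfy $d\phi(\hat f)<0$ on a compact set $S$. By Assumption 2 and uniform continuity, there are $\eta,T_0>0$ such that, for $x\in S$, the mean of $d\phi(f(x,\cdot))$ over any interval of length $T_0$ is at most $-2\eta$. In time $T_0/\omega$ a solution moves by $O(1/\omega)$. Hence, for large $\omega$, a solution that stays in $S$ on $[t_1,t_2]$ satisfies
$$\phi(x(t_2))-\phi(x(t_1))\le-\eta(t_2-t_1)+O(1/\omega).\tag{A.1}$$
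A strict inequality on a compact level set extends to a band of levels, and (A.1) prevents an upward crossing of this band. This proves (i).

For (ii), the same argument with $|y|^2$, $-z$ and $z$ at the faces of $T$ keeps solutions in $T$. Now apply (A.1) to $-z$ on $T\cap\{z\le z_1+\epsilon\}$, with $\epsilon$ small. Every solution reaches $z=z_1+\epsilon$ and afterwards stays above $z_1$. ∎

## Appendix B. A cost whose floor is a Whitney arc

In this appendix all distances are Euclidean.

### B.1. The arc

Fix a smooth, convex, symmetric rounding of a right angle that changes it only within distance $1/8$ of the vertex. A *track of mesh $\rho$* is a self-avoiding path in $\rho\mathbb Z^n$ whose corners are rounded by scaled copies of this model. The vertices, or the midpoints of the rounded corners, cut it into *links*. Each link lies within $\rho/8$ of its lattice edge, and nonconsecutive edges are at least $\rho$ apart. When using tubular coordinates, we extend both ends of a track by straight segments of length $\rho/4$.

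Tracks have curvature $O(1/\rho)$. Hence there is a constant $r_0\in(0,1/100)$ such that every track $c$ of mesh $\rho$ has the following properties. The normal tube of radius $10r_0\rho$ around the extended track is embedded. A point $x$ with $r=\operatorname{dist}(x,c)\le r_0\rho$ has a unique nearest point $\bar x\in c$, and
$$\langle p-\bar x,x-\bar x\rangle\le r^2/8\qquad\text{for }p\in c,\ |p-x|\le4r.\tag{B.1}$$

**Lemma B.1.** *Let $0<\delta\le r_0/100$. For every large multiple $m$ of $8$ there are an integer $N$, tracks $c_j$ of mesh $\rho_j=m^{-j}$, and an arc $\gamma:[0,1]\to B(0,2)$, all running from $0$ to $e_1$, with the following properties.*

*(i) The set $\Gamma=\gamma([0,1])$ is within Hausdorff distance $\delta\rho_j$ of $c_j$.*

*(ii) $|\gamma(t)-\gamma(t')|^\sigma\asymp|t-t'|$, where $\sigma=\log N/\log m<n$, and $\sigma\to n$ as $m\to\infty$.*

*(iii) For $j\ge1$, the track $c_j$ consists of consecutive groups of $N$ links, and the tangents of each group span $\mathbb R^n$.*

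*Proof.* Let $c_0$ be the segment $[0,e_1]$ and $k=\lfloor\delta m/(8n)\rfloor$. To obtain $c_{j+1}$, divide each edge of $c_j$ into $m$ steps. Replace each corner by a monotone staircase that follows the rounded corner to within $O(\rho_j/m)$. This does not change the number of steps.

Next take $2k$ consecutive vertices in the middle of each edge. At the first, traverse a grid of $k^{n-1}$ points in the orthogonal hyperplane by a Hamiltonian path starting at a corner of the grid. Step to the next hyperplane, traverse the same path backwards, and continue alternately. After $2k$ hyperplanes the path is back on the edge.

The new path is self-avoiding. Each link has been replaced by $N=m+2k(k^{n-1}-1)$ links, whose union is within Hausdorff distance $\delta\rho_j/2$ of it when $m$ is large. This gives (iii). Since $N/m^n\to2(\delta/8n)^n\in(0,1)$, the claims on $\sigma$ follow.

Parametrize the $i$th link of $c_j$ over $[(i-1)N^{-j},iN^{-j}]$. These parametrizations converge uniformly to a map $\gamma$. The image of each such interval is within Hausdorff distance $\delta\rho_j$ of its link, which gives (i). These images have diameter at most $2\rho_j$, and nonadjacent ones are at least $\rho_j/2$ apart. So $N^{-j-1}<|t-t'|\le N^{-j}$ implies $\rho_{j+2}/2\le|\gamma(t)-\gamma(t')|\le4\rho_j$, which is (ii). ∎

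We always take $m>r_0/\delta$ and $\sigma>n-1$.

### B.2. The cost

Put $d=d(x)=\operatorname{dist}(x,\Gamma)$. Call a function $G$ on $\bar B(0,20)$ *flat along $\Gamma$* if it is smooth off $\Gamma$ and
$$|G(x)-G(p)|\le C|x-p|^\sigma\quad(p\in\Gamma),\qquad|D^kG|\le C_kd^{\sigma-k}\quad(k\ge1).\tag{B.2}$$
Such a function is $C^\sigma$. Indeed, by induction its derivatives of orders $1,\dots,n-1$ exist and vanish on $\Gamma$. The Hölder bound for $D^{n-1}G$ follows from the case $k=n$ when $|x-x'|\le d(x)/2$, and from the case $k=n-1$ otherwise.

The $j$th *shell* is the set $\{8\delta\rho_j\le\operatorname{dist}(x,c_j)\le r_0\rho_j\}$. On it $7\delta\rho_j\le d\le2r_0\rho_j$, so the shells are disjoint. A *well* around $c_j$ is a smooth function $P\ge0$ that vanishes on the inner side of this shell, is constant on the outer side, and satisfies $\langle\nabla P(x),x-\bar x\rangle\ge0$ on the shell.

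**Lemma B.2.** *There is a function $W\ge0$, flat along $\Gamma$, with $W(\gamma(t))=t$ and the following property. Let $\theta>0$, and let $P_j$ be wells around $c_j$ with $\sum\sup P_j<\infty$. Then $G=\theta W+\sum P_j$ has no local minimizer other than $0$, and $\langle\nabla G(x),x\rangle>0$ for $10\le|x|\le20$.*

*Proof.* We use a regularized distance of the type in [4] and inverse distance interpolation as in [9]. Let $\nu$ be the image of Lebesgue measure under $\gamma$. By Lemma B.1(ii), $\nu(B(x,r))\le C_0r^\sigma$ always, and $\nu(B(p,r))\ge r^\sigma/C_0$ for $p\in\Gamma$ and $r\le20$. So, for $l\ge2\sigma$,
$$\int_{|x-p|\ge R}\frac{d\nu(p)}{|x-p|^l}\le2C_0R^{\sigma-l},\qquad\int_{|x-p|\le2d}\frac{d\nu(p)}{|x-p|^l}\ge\frac{d^\sigma}{C_0(2d)^l}.\tag{B.3}$$
Fix a large $l\ge3n$, put $\beta=\sigma/(l-\sigma)$, and define off $\Gamma$
$$U=\int_0^1\frac{dt}{|x-\gamma(t)|^l},\qquad V=U^{-\beta},\qquad W_0=\frac1U\int_0^1\frac{t\,dt}{|x-\gamma(t)|^l}.$$
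By (B.3), $U\asymp d^{\sigma-l}$, $|D^kU|\le C_kUd^{-k}$ and $\Delta U\asymp Ud^{-2}$. Hence $V\asymp d^\sigma$, and $V$ is flat along $\Gamma$ when extended by zero.

If $\gamma(t_0)$ is nearest to $x$, then $|t-t_0|\le C|x-\gamma(t)|^\sigma$. With (B.3), this gives $|D^k(W_0-t_0)|\le C_kd^{\sigma-k}$ at $x$ for all $k\ge0$. So $W_0$, extended by $W_0(\gamma(t))=t$, is flat along $\Gamma$. Put $W=W_0+KV$ with $K$ large.

At a critical point of $W$ off $\Gamma$ we have $|\nabla V|\le Cd^{\sigma-1}/K$. Since
$$\Delta V=-\beta V\,\frac{\Delta U}{U}+\Big(1+\frac1\beta\Big)\frac{|\nabla V|^2}{V},$$
we get $\Delta W\le(C-cK+C/K)d^{\sigma-2}<0$ there. Thus $W$ has no local minimizer off $\Gamma$.

Next, suppose a unit vector $\mathbf n$ satisfies
$$\langle x-p,\mathbf n\rangle\ge d/2\qquad\text{for all }p\in\Gamma\text{ with }|x-p|\le3d.\tag{B.4}$$
Then (B.3) gives
$$-\partial_{\mathbf n}U\ge l\,d^{\sigma-l-1}\big(C_0^{-1}2^{-l-3}-2C_03^{\sigma-l-1}\big).$$
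The bracket is positive because $l$ is large. Hence $\partial_{\mathbf n}V\ge cd^{\sigma-1}$, and $\partial_{\mathbf n}W>0$ for large $K$.

Condition (B.4) holds for $|x|\ge10$ with $\mathbf n=x/|x|$. It also holds on each shell with $\mathbf n=(x-\bar x)/r$, where $r=|x-\bar x|$. Indeed, Lemma B.1(i) and (B.1) give $d\le9r/8$ and $\langle x-p,\mathbf n\rangle\ge r-r/8-r/8$.

Therefore $G$ has no critical point on a shell. At other points off $\Gamma$, the function $G-\theta W$ is locally constant. Finally, $G(\gamma(t))=\theta t$ excludes the points $\gamma(t)$ with $t>0$. ∎

### B.3. Transfer to the manifold

Let $G\ge0$ be continuous, with $G(0)=0$ and the two properties stated in Lemma B.2. Take a chart centered at $x^*$ and a small $\lambda>0$, so that $J_0$ is radially increasing on $B(0,20\lambda)$. Let $\chi$ be a nonincreasing cutoff, equal to $1$ on $[0,11]$ and to $0$ on $[19,\infty)$. Define
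$$J(x)=\epsilon\,\chi(|x|/\lambda)\,G(x/\lambda)+\big(1-\chi(|x|/\lambda)\big)J_0(x).\tag{B.5}$$
Choose $\epsilon>0$ so that $\epsilon G(x/\lambda)\le J_0(x)$ for $10\lambda\le|x|\le20\lambda$. Then $J$ is radially increasing on this annulus, and it satisfies Assumption 1. The factor $\epsilon$ does not affect the signs in (3.3).

## Appendix C. Proof of Theorem 3.4

The Euclidean model of (3.2) at unit amplitude is $F[Q](x)=-\int u\,Q(x+u)\,d\mu$.

**Step 1: choice of axes.** The analytic function $\hat\mu(\xi)=\int\cos(\xi\cdot u)\,d\mu$ is not radial. So $\partial_e\hat\mu(te')\ne0$ for some $t>0$ and orthonormal $e,e'$, compare [6]. For each $i$ (mod $n$), the analytic function $O\mapsto\partial_{Oe_i}\hat\mu(tOe_{i+1})$ is then nonzero on an open dense subset of $SO(n)$. Also, $\nabla\hat\mu$ is odd. After a generic rotation, every $e\in\{\pm e_i\}$ therefore has a vector $\xi_e\perp e$ with
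$$\partial_e\hat\mu(\xi_e)>0.$$

For a unit vector $e$, write $u^\perp=u-(u\cdot e)e$. The integral $\int(u\cdot e)^2|u^\perp|^2d\mu$ vanishes only if $\mu$ is supported on $\mathbb Re\cup e^\perp$. For $n=2$ this is excluded. For $n\ge3$, any two such lines $\mathbb Re$ are orthogonal, because each carries mass away from $0$. After a generic rotation, none of them lies in a coordinate plane. Hence the integral is at least some $m_0>0$ for every unit tangent $e$ of every track.

We absorb the rotation into $X$ and choose the chart so that $X(0)=I$.

**Step 2: a valley that transports.** Let $c$ be a track of mesh $L$ with at least two links. Let $z$ be arclength and $y=x-c(z)$ the normal displacement. All constants in Steps 2 and 3 are independent of the track.

Choose functions $\psi(z)$ and $\chi(z)$, with $k$th derivatives $O(L^{-k})$ for all $k\ge0$, as follows.

- The derivative $\psi'$ equals $-1/L$ off the middle quarters of the edges, and has integral zero over each link.
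- The function $\chi$ is supported in the middle halves of the edges. On every edge but the last, $0\le\chi\le1$, with $\chi=1$ on the middle quarter. On the last edge the signs are reversed.

On an edge with direction $e$, put $\xi=\xi_e$ and define
$$Q=e^{\Lambda\psi(z)}S,\qquad S=|y|^2+\epsilon\chi(z)\big(\sin(\xi\cdot y)-\xi\cdot y\big).$$
If $\epsilon|\xi|^2\le1$, then $|y|^2/2\le S\le3|y|^2/2$ and $y\cdot\nabla_yS\ge|y|^2$.

Fix $r\le1$ with $r|\xi_e|\le1$ for all $e$. Let $|y|\le r$ and $e=c'(z)$. For $|u|\le b$, the point $x+u$ has coordinates $z+u\cdot e+O(1/L)$ and $y+u^\perp+O(1/L)$. For $L\ge\Lambda^2\ge1$, the symmetry and covariance of $\mu$ give
$$e^{-\Lambda\psi}F[Q]=-2y+\epsilon\chi\big(\cos(\xi\cdot y)\nabla\hat\mu(\xi)+\xi\big)-\Lambda\psi'\!\int u\,(u\cdot e)\,S(z,y+u^\perp)\,d\mu+O(1/L).\tag{C.1}$$
The constant in the remainder does not depend on $\Lambda$. The component along $e$ is
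$$\epsilon\chi\cos(\xi\cdot y)\,\partial_e\hat\mu(\xi)-\Lambda\psi'I+O(1/L),\qquad m_0/2\le I\le C.\tag{C.2}$$

Choose $\epsilon$ small in terms of $r$, then $\Lambda$ large, then $L$ large. By (C.1), $\langle y,F[Q]\rangle<0$ when $|y|=r$. Before the last link, (C.2) is at least $(\Lambda m_0/2-C)/L>0$ off the middle quarters, and at least $c\epsilon-C\Lambda/L>0$ on them. At the middle of the last edge it is at most $-c\epsilon+C\Lambda/L<0$.

Since $\nabla z$ is a positive multiple of $e$, the field $F[Q]$ satisfies (3.3). Here $z_0=-1$, $z_1$ is the start of the last link, and $z_2$ is the middle of the last edge. The margins are uniform, so there is $\eta>0$ such that every field within $\eta$ of $F[Q]$ on $T$ also satisfies (3.3).

**Step 3: making a well.** Within distance $b+1$ of $T$ we have $Q\le H$, where $H$ does not depend on $L$. Let $\Theta$ be smooth and nondecreasing, zero near $0$, within $\eta/(4b)$ of the identity on $[0,H]$, and equal to a constant $\Theta_\infty$ on $[H+1,\infty)$. Let $\chi_0(z)$ equal $1$ up to distance $b+3$ beyond the ends of the track and decrease to $0$ at distance $b+4$. Put
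$$P=\Theta_\infty-\chi_0\,\big(\Theta_\infty-\Theta(Q)\big).$$
This function is constant beyond a distance $R$ from $c$ that does not depend on $L$. We may therefore assume that $L\ge R/r_0$ was chosen in Step 2.

We have $\langle\nabla P,x-\bar x\rangle\ge0$. Along the track this follows from $y\cdot\nabla_yS\ge0$. Beyond its ends it follows from $\langle\nabla Q,x-\bar x\rangle=Q\,(2+O(\Lambda/L))$ and the monotonicity of $\chi_0$. Finally, $P$ vanishes within some fixed distance $\delta_0$ of $c$.

**Step 4: the costs.** Apply Lemma B.1 with $\delta=\min\{\delta_0/(8L),r_0/100\}$ and $\sigma>s$. Put $\alpha_j=\rho_j/L$, and let $P^{(j)}$ be the function of Step 3 for the track $c_j/\alpha_j$. Define
$$G(x)=\theta W(x)+\sum_{j\ge1}\alpha_j^\sigma P^{(j)}(x/\alpha_j).$$
The summands are wells, and $d\asymp\alpha_j$ on the $j$th shell. So $G$ is flat along $\Gamma$, and Lemma B.2 applies.

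Consider $\alpha_j^{-\sigma}G(\alpha_j\,\cdot)$ on a ball of radius $b+1$ centered in the $j$th tube. The wells of index less than $j$ vanish there. Those of index greater than $j$ contribute $O(1/m)$. By (B.2), the term from $W$ has oscillation $O(\theta)$. Take $m$ large and then $\theta$ small. The function then differs from $P^{(j)}$ by a constant and an error of at most $\eta/(4b)$, for every $j$.

Define $J$ by (B.5) with $\lambda\le\lambda_0$, and suppose $|a/(\lambda\alpha_j)-1|\le\lambda_0$. In the coordinate $\tilde x=x/(\lambda\alpha_j)$, the probing point is $\tilde x+u+O(\lambda_0)$, and $X=I+O(\lambda_0)$, uniformly in $j$. For small $\lambda_0$, a positive multiple of $\hat f$ is thus within $\eta$ of $F[Q]$ on $T$. By Lemma 3.2(ii), solutions from $x^*$ ultimately remain within $O(\lambda\rho_j)=O(a)$ of $\lambda e_1$.

Choose finitely many $\lambda_i\in[\lambda_0/m,\lambda_0]$ such that the intervals $\lambda_i[1-\lambda_0,1+\lambda_0]$ cover $[\lambda_0/m,\lambda_0]$. Every $a\le\lambda_0\alpha_1$ then satisfies the condition above for some $i$ and $j$. The corresponding costs $J_i$ and points $x_i^\dagger=\lambda_ie_1$ prove the theorem. ∎

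## Appendix D. Proof of Theorem 4.1

Curvature supplies a force of relative size only $a^2$, so all other forces along the valley must be cancelled to higher order. We first do this for one amplitude.

Fix $\delta=r_0/100$, and take $\Gamma$ and $W$ from Appendix B with $\sigma>s+2$. Let $\Gamma^\epsilon$ be the closed $\epsilon$-neighborhood of $\Gamma$.

**Lemma D.1.** *Let $g$ be any smooth metric near $\Gamma$ whose Ricci tensor is nowhere a multiple of $g$, and let $\epsilon>0$. There are an amplitude $a<\epsilon$, a well $P$, and a smooth diffeomorphism $\Psi$ fixing $0$ and $e_1$, such that $G=(W+P)\circ\Psi$ has the following properties.*

*(i) Outside $\Gamma^{\epsilon/2}$, $\Psi$ is the identity and $P$ is constant. Also $|\Psi-\mathrm{id}|<\epsilon$.*

*(ii) $\|G-W\|_{C^s}<\epsilon$.*

*(iii) The averaged field of $G$ at amplitude $a$ satisfies (3.3) on a tube $T$ with $T\cap\{z\ge z_1\}\subset B(e_1,\epsilon)$. All probing points from $T$ lie in $\Gamma^\epsilon$.*

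*Proof.* Fix $s'\in(s,\sigma-2)$ and $\tau\in(0,1)$ with $(1-\tau)\sigma-\tau\ge s'+2$. For large $j$, put $\rho=\rho_j$ and define $a$ and $L$ by $L=\rho/a=a^{-\tau}$. Then
$$\rho^\sigma\le a^{s'+2}/L.\tag{D.1}$$
Constants below may depend on $g$ but not on $j$. Until Step 6 we divide all lengths by $a$. The track $c=c_j/a$ then has mesh $L$, and the averaged field of $Q$ is a positive multiple of
$$F[Q](x)=-\int u\,Q(\exp_xu)\,d\mu.$$

**Step 1: coordinates.** Write $x=c(z)+B(z)y$, where $z$ is $g$-arclength and the columns of $B$ span the Euclidean normal space. Normalize a parallel normal frame so that $dy_1,\dots,dy_{n-1}$ are $g$-orthonormal on the axis $y=0$. Put $\zeta=z/L$. The metric coefficients are functions of $(\zeta,y/L)$ that are uniformly positive definite and have uniformly bounded derivatives of every order.

By isotropy we may compute $F$ in any orthonormal frame. Choose one that equals $(\partial_z,\operatorname{grad}y_1,\dots,\operatorname{grad}y_{n-1})$ on the axis, and write $u=(u_0,u^\perp)$. For bounded $y$, smooth dependence of geodesics shows that $\exp_xu$ has coordinates
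$$\zeta+O(1/L),\qquad y+u^\perp+O(1/L),\tag{D.2}$$
and that $\vartheta=1+O(1/L)$. These bounds hold with all derivatives in $(\zeta,y)$.

Let $\mathcal A=\mathcal A_1$, and define
$$\mathcal TQ=(\mathcal AQ,\partial_y\mathcal AQ)\big|_{y=0},\qquad\mathcal T_0Q=\Big(\int Q(\zeta,u^\perp)\,d\pi,\ \int u^\perp Q(\zeta,u^\perp)\,d\mu\Big).$$
By (D.2) and the Euclidean case of Lemma 2.3,
$$\|(\mathcal T-\mathcal T_0)Q\|_{C^k}\le C_kL^{-1}\|Q\|_{C^{k+2}},\tag{D.3}$$
with norms taken in the variables $(\zeta,y)$.

Let $\ell$ be the Euclidean distance along the two extensions, with $\ell=0$ on the track. Let $\beta$ be a smooth cutoff equal to $1$ on $[0,r_0/2]$ and to $0$ on $[r_0,\infty)$, with $-4/r_0\le\beta'\le0$. Put $\chi=\beta(2\ell/L)$.

**Step 2: the walls.** There is $\varphi\in C_c^\infty(0,\infty)$ with
$$\int|u^\perp|^2\varphi(|u^\perp|)\,d\mu=0,\qquad\int u_0^2|u^\perp|^2\varphi(|u^\perp|)\,d\mu=3(n-1).$$
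Otherwise the two functionals of $\varphi$ would be proportional, and the conditional mean of $u_0^2$ given $|u^\perp|$ would be a positive constant on $\{u^\perp\ne0\}$. This is impossible, because $u_0^2\le b^2-|u^\perp|^2$ and $|u^\perp|$ is arbitrarily close to $b$ with positive probability.

Let $\mathrm{Ric}$ denote the matrix of the unscaled Ricci tensor in our frame along the axis. Put
$$w_i(\zeta)=\mathrm{Ric}_{0i},\qquad q(\zeta,y)=-\langle w,y\rangle\,\varphi(|y|).$$
Then $\mathcal T_0q=0$.

Take a nonnegative $\varphi_0\in C_c^\infty(0,\infty)$ that is positive on $[b/4,b]$. Let $S_0,\dots,S_{n-1}$ be the multiples of $\varphi_0(|y|)$ and $y_i\varphi_0(|y|)$ for which $\mathcal T_0(\kappa\cdot S)=\kappa$ for all $\kappa\in\mathbb R^n$. Let $S_*$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ for large arguments, with $S_*'>0$ on the supports of $\varphi$ and $\varphi_0$. We take
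$$Q=Q_0+\kappa(\zeta)\cdot S(y),\qquad Q_0=S_*(|y|)+\epsilon_0q.$$
Here $\epsilon_0>0$ is small and fixed, and $\kappa=O(1/L)$ will be chosen in Step 4. Note that $\mathcal T_0Q_0=(h_0,0)$ is constant.

**Step 3: the force due to curvature.** By (2.1), (2.2) and (D.2), on the axis
$$F[Q]=-\operatorname{grad}\mathcal AQ+a^2E+O(a^2/L),\qquad E=-\frac16\int u\,\mathrm{Ric}(u,u)\,Q_0(\zeta,u^\perp)\,d\mu.\tag{D.4}$$
In the longitudinal component, only the term $2u_0\langle w,u^\perp\rangle$ of $\mathrm{Ric}(u,u)$ and the odd part of $Q_0$ survive. Hence
$$t(\zeta):=g(E,\partial_z)=\frac{\epsilon_0}3\int u_0^2\langle w,u^\perp\rangle^2\varphi(|u^\perp|)\,d\mu=\epsilon_0|w|^2.\tag{D.5}$$

The vector $w$ vanishes exactly when the tangent is an eigenvector of the Ricci operator. Suppose all tangents of a group in Lemma B.1(iii) are eigenvectors of one operator. The eigenvalue is then constant by continuity, and the operator is scalar because the tangents span $\mathbb R^n$. Groups have finitely many shapes, their unscaled diameters tend to zero, and $\Gamma$ is compact. So for large $j$ the maximum of $t$ on each group is bounded below by a positive constant. Since $dt/d\zeta$ is bounded, the same holds for its integral over the group.

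Convolve $\chi t$ in $\zeta$ with a fixed smooth probability density that has compact support and is positive on a sufficiently long interval around $0$. The result is bounded below along the track. Subtract a fixed bump at the final parameter $\zeta_*$. We obtain a function $v$, bounded with all its derivatives, such that
$$v\ge c\ \text{ on }[-1/L,\zeta_*-1],\qquad v(\zeta_*)\le-c,\qquad\int_0^\zeta(\chi t-v)\,d\zeta=O(1).\tag{D.6}$$
The last bound is uniform in the length of the track, since convolution moves mass only a bounded distance.

**Step 4: cancelling the gradient.** We want $\operatorname{grad}\mathcal AQ=a^2(E-v\partial_z)$ on the axis. Where $\chi=1$, this would follow from $\mathcal TQ=(h_0,0)+f_1$, with
$$f_1=\Big(a^2L\int_0^\zeta(\chi t-v)\,d\zeta,\ \ a^2g(E-v\partial_z,\partial_y)\Big).$$
By (D.6), $f_1=O(a^2L)=O(1/L)$ in every $C^k$. Put
$$\mathcal R\kappa=\chi\,(\mathcal T-\mathcal T_0)(\kappa\cdot S),\qquad f_2=\chi\,\big(f_1-(\mathcal T-\mathcal T_0)Q_0\big).$$
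The equation becomes $\kappa+\mathcal R\kappa=f_2$. Fix an integer $p\ge2/\tau$ and take $\kappa=\sum_{i<p}(-\mathcal R)^if_2$. By (D.3), $\kappa=O(1/L)$ in every $C^k$, and the residual is $O(L^{-p-1})=O(a^2/L)$ in $C^1$. Now (D.4) gives
$$F[Q]=a^2v\,\partial_z+O(a^2/L)\qquad\text{on the axis, where }\chi=1.\tag{D.7}$$

By (D.2), the Jacobian of $dy(F[Q])$ with respect to $y$ is $-\lambda_*I+O(\epsilon_0+|y|+1/L)$, where
$$\lambda_*=\frac1{n-1}\int|u^\perp|\,S_*'(|u^\perp|)\,d\mu>0.$$
Let $T=\{-1\le z\le L\zeta_*,\ |y|\le a^2L^{-1/2}\}$. For small $\epsilon_0$ and large $j$, on $T$ we have
$$\langle y,dy(F[Q])\rangle\le-\tfrac12\lambda_*|y|^2+C|y|a^2/L,\qquad dz(F[Q])=a^2\big(v+O(L^{-1/2})\big).$$
Thus (3.3) holds with $z_1=L(\zeta_*-1)$. It still holds after any further perturbation of size $O(a^2/L)$.

**Step 5: making a well.** Put $\hat Q=1-\chi(1-Q)$, extended by $1$. It equals $Q$ at all probing points from $T$. Its zero set is too thin to contain the arc, so we deform the space.

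Let $r$ be the Euclidean normal distance. Choose $r_1>0$ such that $Q=0$ for $r\le r_1$. Let $\beta_0$ be smooth and nondecreasing, with $\beta_0=0$ near $0$ and $\beta_0=1$ on $[r_1,\infty)$. Define $\Psi$ on each normal ray by
$$r\mapsto r+8\delta L\,\beta_0(r)\,\beta(r/L)\,\beta(\ell/L).$$
The derivative in $r$ is at least $1-32\delta/r_0>0$. So $\Psi$ is a diffeomorphism, and it fixes the track. Where $\chi\neq0$, it shifts the walls of $Q$ outwards by $8\delta L$. Hence $\hat Q\circ\Psi^{-1}$ vanishes within $8\delta L$ of $c$ and is constant beyond $r_0L$.

The terms $\epsilon_0q$ and $\kappa\cdot S$ are small and supported where $S_*'>0$. Therefore
$$r\partial_rQ\ge\tfrac12|y|S_*',\qquad|\ell\partial_\ell Q|\le C|y|S_*'.$$
The field $x-\bar x$ is $r\partial_r+\ell\partial_\ell$, and the shift multiplies the radial term by $1+8\delta L/r\ge cL$. Since also $Q\le1$ and $\chi$ is nonincreasing in $\ell$, the function $\hat Q\circ\Psi^{-1}$ is nondecreasing along $x-\bar x$.

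**Step 6: estimates.** Return to the original units. Then $P=a^{s'}\hat Q\circ\Psi^{-1}$ is a well around $c_j$, and
$$G=W\circ\Psi+a^{s'}\hat Q.$$
All changes take place within $O(\rho)$ of $\Gamma$, which gives (i) for large $j$.

We have $|\Psi-\mathrm{id}|\le\rho$, $|D^k\Psi|\le C_k\rho a^{-k}$ for $k\geq1$, and $|D^k\hat Q|\le C_ka^{-k}$. The chain rule, (B.2) and (D.1) give
$$|D^k(G-W)|\le C(\rho^\sigma+a^{s'})a^{-k}\le Ca^{s'-k},\qquad0\le k\le n-1.$$
By interpolation, $\|G-W\|_{C^s}=O(a^{s'-s})$, which gives (ii).

Finally, $a^{-s'}W\circ\Psi$ has oscillation $O(\rho^\sigma a^{-s'})=O(a^2/L)$ over the probing points from any point of $T$. It therefore changes $F$ by $O(a^2/L)$, and Step 4 gives (iii). ∎

**Completion of the proof.** Scale a chart at $x^*$ so that (B.5) applies and $\mathrm{Ric}$ is nowhere a multiple of $g$ on $\bar B(0,20)$. We construct functions $G_k$ with the two properties in Lemma B.2, and diffeomorphisms $\Phi_k$ fixing $0$ and $e_1$, such that $G_k=W\circ\Phi_k$ near $\Phi_k^{-1}(\Gamma)$. Start with $G_0=W$ and $\Phi_0=\mathrm{id}$.

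Given $G_k$ and $\Phi_k$, choose $\epsilon$ so small that $G_k=W\circ\Phi_k$ on $N_k=\Phi_k^{-1}(\Gamma^\epsilon)$. Apply Lemma D.1 to the metric $(\Phi_k)_*g$, call the resulting amplitude $a_k$, and put
$$G_{k+1}=G_k+(G-W)\circ\Phi_k,\qquad\Phi_{k+1}=\Psi\circ\Phi_k.$$
On $N_k$ we have $G_{k+1}=(W+P)\circ\Phi_{k+1}$. Outside a compact subset of its interior, $G_{k+1}-G_k$ is a nonnegative constant. So Lemma B.2 continues the induction.

By decreasing $\epsilon$ at each stage, we also arrange the following.

- The sets $N_k$ are nested, and $N_k$ lies within $2^{-k}$ of $\Phi_k^{-1}(\Gamma)$.
- The quantities $a_k$, $\|G_{k+1}-G_k\|_{C^s}$ and $\sup|\Phi_{k+1}^{-1}-\Phi_k^{-1}|$ are at most $2^{-k}$.
- The final part of the $k$th tube lies in $B(e_1,2^{-k})$.
- The sum of all later increments is too small to destroy (3.3) at amplitude $a_k$. This is possible because (3.3) is an open condition on the cost in the uniform norm.

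Then $G_k\to G_\infty$ in $C^s$, and $\Phi_k^{-1}\circ\gamma$ converges uniformly to a curve $\gamma_\infty$ with $G_\infty(\gamma_\infty(t))=t$. A point off this curve lies outside some $N_k$. Near such a point $G_\infty-G_k$ is constant, so it is not a local minimizer. Hence $0$ is the only local minimizer of $G_\infty$. Formula (B.5) and Lemma 3.2(ii) complete the proof, with $x^\dagger$ the point corresponding to $e_1$. ∎

## Appendix E. Proof of Theorem 4.2

Take $B\subset U$ and $h$ as in Lemma 3.2(i).

(i) Apply Lemma 2.3 to the smooth radial measure $d\mu/\vartheta(x,au)$, which does not depend on $x$. This gives $\hat f=-a^2\operatorname{grad}\phi$ for a smooth function $\phi$ that tends to $J$ uniformly on $B$ as $a\to0$. Choose a regular value of $\phi$ in $(h/3,2h/3)$ and apply Lemma 3.2(i).

(ii) We may assume $n-2<s<n-1$, so that $1<s<3$. Put $\phi=\mathcal A_aJ/\mathcal A_a1$. Then $\phi-J=O(a^{\min(s,2)})$. The kernel is smooth, so $\|\phi\|_{C^l(B)}\le C_la^{-l}$ for every $l$. By (2.2) and (3.2),
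$$-a^{-2}\hat f=(\mathcal A_a1)\operatorname{grad}\phi+D,\qquad D=\frac1a\int u\,\big(J(\exp_xau)-\phi(x)\big)\big(1-\vartheta(x,au)\big)\,d\mu.$$

By Taylor's theorem, $J(\exp_xau)-\phi(x)$ is the sum of $a\,dJ(u)$, an even function of $u$ of size $O(a^{\min(s,2)})$, and a remainder $O(a^s)$. The even part integrates to zero against $u\,\mathrm{Ric}(u,u)$. So (2.1) gives $|D|\le C(a^2|dJ|+a^{s+1})$. The same expansion gives $-a^{-2}\hat f=\operatorname{grad}J+O(a^{s-1})$. Combining these estimates,
$$|D|\le C\big(a^2|d\phi|+a^{s+1}\big).$$
Thus, for small $a$, we have $d\phi(\hat f)<0$ wherever $|d\phi|>C'a^{s+1}$.

By Theorem 2.2, the values of $\phi$ at the remaining points of $B$ form a set of measure at most
$$C\,a^{\,s+1-(n-1)(l+s+1)/(l-1)}.$$
Since $s>n-2$, the exponent is positive for large $l$. For small $a$, some $c\in(h/3,2h/3)$ therefore lies outside this set, and Lemma 3.2(i) applies. ∎
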